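# Optimal Sampling of the Size of a Random Subset

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider $n$ independent events with probabilities $p_1,\dots,p_n$. Bringmann and Panagiotou showed how to sample the set of events that occur, in time proportional to its expected size. We ask how fast one can sample just the *size* of this set, with exactly the right distribution. If the probabilities are sorted, a single sample costs $\Theta(n^{1/3})$ expected time, and $\Theta(\sqrt n)$ preprocessing is necessary and sufficient for constant expected query time. We determine the trade-off between these extremes in terms of $n$ and the variance. For unsorted probabilities we obtain constant expected query time after linear preprocessing, which is again optimal.

## 1 Introduction

A simulation often needs to know how many of a collection of independent events occur, but not which ones. If all events have the same probability, this number is binomial and can be generated in constant expected time [9], much faster than the events can be listed. For unequal probabilities, Bringmann and Panagiotou [5, 6] found optimal algorithms for listing the events, on both sorted and unsorted inputs. Their query time is limited by the length of the output. That obstacle disappears when the output is one number, and we determine what takes its place.

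As in [5], we work on a RealRAM, where each of the following is one step:

- Reading or writing a memory cell.
- Drawing a uniform real number from $[0,1]$.
- An arithmetic operation, comparison or rounding, or the evaluation of an elementary function. This includes the complex exponential and logarithm.

We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $\mathrm i$ for the imaginary unit.

### 1.1 Count Sampling

Let $X_1,\dots,X_n$ be independent indicators with $\Pr[X_j=1]=p_j$, and let $\mathbf p=(p_1,\dots,p_n)$. The count $N=\sum_j X_j$ has the *Poisson binomial* distribution, with mean and variance
$$\mu=\sum_{j=1}^n p_j,\qquad v=\sum_{j=1}^n p_j(1-p_j)\le n/4 .$$
We call the problem of sampling $N$ SortedCountSampling if $p_1\ge\dots\ge p_n$ is promised, and UnsortedCountSampling otherwise.

We use the framework of [5]. A *preprocessing algorithm* has access to $\mathbf p$ and stores some data. A *query algorithm* has access to $\mathbf p$ and the data. For every outcome of the preprocessing, its output must be distributed exactly as $N$, so that repeated queries give independent samples. A *single-sample algorithm* is a query algorithm without preprocessing. Our preprocessing is deterministic. Our lower bounds also hold for the expected time of randomized preprocessing, and they count only accesses to $\mathbf p$.

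Known tools give three solutions. First, one can tabulate the distribution of $N$ by fast convolution in time $\mathcal O(n\log^2n)$, see [3], and then answer queries in constant time. Second, one can sample the subset as in [5] and count it, in expected query time $\mathcal O(1+\mu)$. Third, one can cut a sorted input into $k$ equal blocks. The probabilities at the ends of the blocks decide all but an expected $\mathcal O(n/k)$ of the events, and binomial generators count the decided ones. This takes time $\mathcal O(k+n/k)$ per sample, which is $\mathcal O(\sqrt n)$ at best. Our main result gives the optimal bounds.

**Theorem 1.** *For every integer $t\ge1$ there is an algorithm for* SortedCountSampling *with expected query time $\mathcal O(t)$ and preprocessing time*
$$\mathcal O\Big(\log n+\sqrt{v/t}\,\log(n/v)\Big).$$
*Conversely, let $v\le n/4$ and $1\le t\le v/64$. If an algorithm has preprocessing time at most $t_p$ and expected query time at most $t$ on all sorted inputs of variance at most $v$, then*
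$$t_p+t=\Omega\Big(\sqrt{v/t}\,\log(n/v)\Big).$$

The algorithm is not told $v$, and for $v=0$ the second term is read as $0$. In the range of the lower bound we have $\log n=\log(n/v)+\log v$ and $\log v=\mathcal O(t+\sqrt{v/t})$. The two bounds on the sum of preprocessing and query time therefore match.

**Corollary 1.** *The optimal preprocessing time for* SortedCountSampling *with constant expected query time is $\Theta(\sqrt n)$. The optimal expected time of a single-sample algorithm is $\Theta(n^{1/3})$. On inputs of variance at most $v$, where $\log n\le v\le n/4$, the latter becomes $\Theta\big(v^{1/3}\log^{2/3}(n/v)\big)$.*

Without the order, linear time is needed once, and then queries are equally fast.

**Theorem 2.** *There is an algorithm for* UnsortedCountSampling *with preprocessing time $\mathcal O(n)$ and expected query time $\mathcal O(1)$. Conversely, for $0<v\le n/4$, expected query time at most $v/64$ on all inputs of variance at most $v$ requires preprocessing time $\Omega(n)$. In particular, single-sample algorithms take expected time $\Omega(n)$.*

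### 1.2 From Proportional Sampling to Count Sampling

*Proportional sampling* means drawing an index with probability proportional to a given weight. In [5] it is reduced to subset sampling. Our upper bounds come from a reduction in the opposite direction, which works even if $\mathbf p$ is known only roughly.

A *bracket* for $\mathbf p$ is a pair of vectors $\mathbf a,\mathbf b$ with $0\le a_j\le p_j\le b_j\le 1/2$ for all $j$. We set
$$\beta=\sum_j b_j,\qquad \sigma^2=\sum_j b_j(1-b_j),\qquad A=\sum_j(b_j-a_j).$$
A *draw from $\mathbf b$* returns $(J,a_J,b_J,p_J)$ for a fresh random index with $\Pr[J=j]=b_j/\beta$. If $A>0$, a draw from $\mathbf b-\mathbf a$ is defined in the same way.

**Theorem 3.** *Let $\mathbf a,\mathbf b$ be a bracket for $\mathbf p$ with $A\le\sigma/100$. Given $\beta$, $\sigma$ and $A$, one can sample $N$ exactly using, in expectation, $\mathcal O(1)$ draws from $\mathbf b$ and $\mathbf b-\mathbf a$ and $\mathcal O(1)$ further steps. No other access to the three vectors is needed.*

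Two vectors with the same bracket can have count distributions at constant total variation distance. A constant expected number of draws removes this error completely, although the algorithm never learns $\mu$.

The closest earlier work on generating sums is by Devroye [10], who combined rejection with local limit theorems for identically distributed summands. Sublinear sampling under shape constraints [6, 7] and recent work on weights known up to intervals [23] concern proportional sampling. Recent subset samplers such as [14] still list the subset. We know of no previous work on exact count sampling with sublinear preprocessing and query time.

The exponents in Corollary 1 also appear in numerical integration. With $k$ evaluations, a bounded monotone function can be integrated with error of order $1/k$ deterministically [12], and of order $k^{-3/2}$ by an adaptive randomized method [16]. Locating $\mu$ to within $\sqrt n$ thus takes about $\sqrt n$ or $n^{1/3}$ evaluations, respectively. Such an estimate, however, gives only an approximate sampler.

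We borrow several tools. Tilting followed by Fourier inversion is the saddlepoint method [8]; see [18] for its use in computing Poisson binomial tails. Estimating an exponential by a product of Poisson length goes back at least to [20], and the corresponding rejection test is used in [1]. Turning bounded estimators into coins is discussed in [13]. Geometrically growing blocks are due to Birgé [2]. Our lower bound adapts the covariance argument behind the sequential Cramér–Rao inequality [22], which is also used for decision trees [17].

Two published results serve as black boxes. The alias method [21, 19] preprocesses $k$ nonnegative weights in time $\mathcal O(k)$ and then samples proportionally in time $\mathcal O(1)$. By [5, Theorem 1], for sorted $\mathbf p$ the set $\{j: X_j=1\}$ can be sampled in expected time $\mathcal O(1+\mu)$ after $\mathcal O(\log n)$ preprocessing.

Theorem 3 is proved in Section 2 and Theorem 2 in Section 3. Section 4 treats sorted inputs, with the lower bound of Theorem 1 in the appendix. Section 5 considers variations of the model. We have not tried to optimize constants.

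## 2 Count Sampling on Bracketed Probabilities

This section proves Theorem 3. We fix a bracket with $A\le\sigma/100$ and count each draw as one step. We may assume $\beta>0$, since otherwise $N=0$. Note that $\sigma^2\le\beta\le2\sigma^2$.

A *coin of bias $x$* is a random bit that is heads with probability $x$. We will propose an integer $m$ and accept it by tossing three coins. The biases of two of them are never computed. A Poisson variable of mean $x$, or such a variable conditioned to be positive, can be generated in expected time $\mathcal O(1+x)$ by searching its distribution function sequentially.

Define
$$q(p,s)=\frac{pe^s}{1+p(e^s-1)},\qquad M(s)=\mathbb E[e^{sN}]=\prod_j\big(1+p_j(e^s-1)\big).$$
For real $\lambda$, let $q_j=q(p_j,\lambda)$ be the *tilted* probabilities, and let $P_\lambda(m)$ be the probability that exactly $m$ events occur under them. Comparing the two product measures gives, for every integer $m$,
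$$\Pr[N=m]=M(\lambda)e^{-\lambda m}P_\lambda(m). \tag{1}$$

We start with a slow sampler, which serves as a base case and handles rare situations. Let $h_j=1-e^{-4b_j}$. Concavity gives $h_j\ge2(1-e^{-2})b_j$, and $q_j$ lies between $p_j$ and $e^\lambda p_j$. Hence
$$0.9\,a_j\le q_j\le\tfrac23h_j\qquad\text{for }|\lambda|\le\tfrac1{10}. \tag{2}$$

**Lemma 1.** *In expected time $\mathcal O(1+\sigma^4)$ we can generate a set $S$ that contains each $j$ independently with probability $h_j$. Within the same time we can sample from $P_\lambda$, for any $|\lambda|\le1/10$.*

*Proof.* Take a Poisson number of draws from $\mathbf b$, with mean $4\beta$. The multiplicities of the indices are independent Poisson variables with means $4b_j$, so the distinct indices form the required set. (This is a standard device; see [4] for a recent use.) Removing duplicates by pairwise comparison takes expected time $\mathcal O(1+\beta^2)$. To sample from $P_\lambda$, keep each $j\in S$ with probability $q_j/h_j$, which is at most $1$ by (2), and count the indices kept. □

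With $\lambda=0$ this proves Theorem 3 for $\sigma<10^6$. For the rest of the section let $\sigma\ge10^6$, and put
$$\rho=\sigma^{-2/3}\le10^{-4},\qquad Q=\{s\in\mathbb C:\ |\mathrm{Re}\,s|\le\rho,\ |\mathrm{Im}\,s|\le\rho\}.$$
On $Q$ we split $M$ into a known Gaussian factor and a remainder. Using the principal logarithm, let
$$r_j(s)=\ln\big(1+p_j(e^s-1)\big)-b_js-\tfrac12b_j(1-b_j)s^2,\qquad R(s)=\sum_jr_j(s).$$
Then $r_j(0)=0$ and
$$M(s)=\exp\big(\beta s+\tfrac12\sigma^2s^2+R(s)\big). \tag{3}$$
We control the remainder by the weights $d_j=2(b_j-a_j)+4\rho^2b_j$. Their sum $D$ is known and satisfies
$$D=2A+4\rho^2\beta\le \sigma/50+8\sigma^{2/3}\le\sigma/10. \tag{4}$$
A draw from $\mathbf d$ is a mixture of a draw from $\mathbf b-\mathbf a$ and a draw from $\mathbf b$, so it takes constant time.

**Lemma 2.** *For all $j$ and all $s,s'\in Q$ we have $|r_j(s)-r_j(s')|\le d_j|s-s'|$.*

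*Proof.* For $0\le p\le1/2$ and $s\in Q$ we have $|e^s|\le1.01$ and $|1+p(e^s-1)|\ge0.99$. Thus $|q|\le0.52$. Differentiation gives
$$\partial_pq=\frac{e^s}{(1+p(e^s-1))^2},\qquad \partial_sq=p(1-p)\,\partial_pq,\qquad \partial_s^2q=(1-2q)\,\partial_sq .$$
It follows that $|\partial_pq|\le1.04$ and $|\partial_s^2q|\le4p$. Now
$$r_j'(s)=\big[q(p_j,s)-q(b_j,s)\big]+\big[q(b_j,s)-q(b_j,0)-s\,\partial_sq(b_j,0)\big].$$
The first term has modulus at most $2(b_j-a_j)$. By Taylor's formula the second has modulus at most $2b_j|s|^2\le4\rho^2b_j$. So $|r_j'|\le d_j$ on the convex set $Q$. □

This yields a coin for the unknown part of $M(\lambda)$.

**Lemma 3.** *For real $\lambda$ with $|\lambda|\le\rho$, a coin of bias $\exp(R(\lambda)-D|\lambda|)$ can be tossed in expected time $\mathcal O(1+\sigma|\lambda|)$.*

*Proof.* For $\lambda=0$ the bias is $1$. Otherwise take a Poisson number of draws from $\mathbf d$, with mean $2D|\lambda|$. Let a draw $J$ *fail* with probability
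$$\frac12-\frac{r_J(\lambda)}{2d_J|\lambda|},$$
which lies in $[0,1]$ by Lemma 2. The number of failures is Poisson with mean $D|\lambda|-R(\lambda)$. Return heads if there is no failure. The time bound follows from (4). □

It remains to handle the factor $P_\lambda(m)$ in (1). We will use the characteristic function
$$\chi(\theta)=\prod_j\chi_j(\theta)=\frac{M(\lambda+\mathrm i\theta)}{M(\lambda)},\qquad \chi_j(\theta)=1+q_j(e^{\mathrm i\theta}-1).$$
It is very small for $\rho<|\theta|\le\pi$. An exact algorithm cannot ignore this range, so we construct an unbiased estimator that is *always* very small.

**Lemma 4.** *Let $|\lambda|\le\rho<|\theta|\le\pi$. In expected time $\mathcal O(\sigma^4)$ we can generate a complex random variable $\hat\chi$ with $\mathbb E[\hat\chi]=\chi(\theta)$ and $|\hat\chi|\le\sigma^{-5}/8$.*

*Proof.* Indices with $b_j=0$ have $a_j=0$ and $\chi_j=1$, so we may disregard them. Let $\gamma=\rho^2/10$, generate $S$ by Lemma 1, and set
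$$\hat\chi=e^{-\gamma(\beta-A)}\prod_{j\in S}\psi_j,\qquad \psi_j=\frac{e^{\gamma a_j}\chi_j(\theta)-1+h_j}{h_j}.$$
Since $\sum_ja_j=\beta-A$, independence gives
$$\mathbb E[\hat\chi]=e^{-\gamma(\beta-A)}\prod_j(1-h_j+h_j\psi_j)=\chi(\theta).$$

We claim that $|\psi_j|\le1$. Let $x=1-(1-h_j)e^{-\gamma a_j}\ge h_j$. Then
$$e^{-\gamma a_j}h_j\psi_j=x+q_j(e^{\mathrm i\theta}-1),$$
and the right side has squared modulus $x^2-2q_j(x-q_j)(1-\cos\theta)$. Its modulus is therefore at most $x-q_j(1-q_j/x)(1-\cos\theta)$. By (2) and $1-\cos\theta\ge0.4\rho^2$,
$$q_j(1-q_j/x)(1-\cos\theta)\ge0.9a_j\cdot\tfrac13\cdot0.4\rho^2\ge\gamma a_j\ge1-e^{-\gamma a_j}.$$
The modulus is thus at most $x-1+e^{-\gamma a_j}=e^{-\gamma a_j}h_j$, which proves the claim.

Finally, $\beta-A\ge\sigma^2/2$, so $|\hat\chi|\le\exp(-\sigma^{2/3}/20)$. For $\sigma\ge10^6$ this is at most $\sigma^{-5}/8$. □

The next lemma is the central step. It magnifies a point probability by the factor $\sigma$ at constant cost.

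**Lemma 5.** *Let $m$ be an integer such that $\lambda=(m-\beta)/\sigma^2$ satisfies $|\lambda|\le\rho$. Then $\sigma P_\lambda(m)\le1$, and a coin of bias $\sigma P_\lambda(m)$ can be tossed in expected time $\mathcal O(1)$.*

*Proof.* It suffices to generate a random $Z\in[0,1]$ with mean $\sigma P_\lambda(m)$, since we can then toss a coin of bias $Z$. Fourier inversion gives
$$\sigma P_\lambda(m)=\frac\sigma{2\pi}\int_{-\pi}^{\pi}\chi(\theta)e^{-\mathrm i\theta m}\,d\theta .$$
For $|\theta|\le\rho$ let $w(\theta)=R(\lambda+\mathrm i\theta)-R(\lambda)$. By (3) and $\beta+\sigma^2\lambda=m$, the integrand in this range equals $\exp(-\sigma^2\theta^2/2+w(\theta))$. Substitute $u=\sigma\theta$, and define $f(u)=e^{w(u/\sigma)}-1$ for $|u|\le\sigma^{1/3}$ and $f(u)=-1$ otherwise. We obtain
$$\sigma P_\lambda(m)=\frac1{\sqrt{2\pi}}+\underbrace{\frac1{2\pi}\int_{\mathbb R}e^{-u^2/2}f(u)\,du}_{I_1}+\underbrace{\frac\sigma{2\pi}\int_{\rho<|\theta|\le\pi}\chi(\theta)e^{-\mathrm i\theta m}\,d\theta}_{I_2}. \tag{5}$$

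To estimate $I_1$, generate $u$ with density $\frac12e^{-|u|}$. If $|u|>\sigma^{1/3}$, set $\hat f=-1$. Otherwise let $\theta=u/\sigma$, which is almost surely nonzero, and let $B=D|\theta|\le|u|/10$. Generate a Poisson variable $\kappa$ of mean $B$ conditioned on $\kappa\ge1$. Take draws $J_1,\dots,J_\kappa$ from $\mathbf d$ and set
$$\hat f=(e^B-1)\prod_{l=1}^{\kappa}\frac{r_{J_l}(\lambda+\mathrm i\theta)-r_{J_l}(\lambda)}{d_{J_l}|\theta|}.$$
Each factor of the product has mean $w(\theta)/B$ and, by Lemma 2, modulus at most $1$. Since $\Pr[\kappa=k]=B^k/(k!\,(e^B-1))$, we get
$$\mathbb E[\hat f\mid u]=\sum_{k\ge1}\frac{w(\theta)^k}{k!}=f(u),\qquad |\hat f|\le e^{|u|/10}-1\le\frac{e^{|u|}}{10}.$$
In both cases put $Z_1=\frac1\pi e^{|u|-u^2/2}\,\mathrm{Re}\,\hat f$, so that $\mathbb E[Z_1]=\mathrm{Re}\,I_1$. If $|u|\le\sigma^{1/3}$, then
$$|Z_1|\le\frac{e^{2|u|-u^2/2}}{10\pi}\le\frac{e^2}{10\pi}<\frac14 .$$
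If $|u|>\sigma^{1/3}\ge100$, then $|Z_1|<1/4$ as well. Generating $Z_1$ takes expected time $\mathcal O(1+\mathbb E|u|)=\mathcal O(1)$.

To estimate $I_2$, generate $\theta$ uniformly in $[-\pi,\pi]$ and toss a coin of bias $\sigma^{-4}$. If it shows heads and $|\theta|>\rho$, apply Lemma 4 and set $Z_2=\sigma^5\,\mathrm{Re}(\hat\chi e^{-\mathrm i\theta m})$. Otherwise set $Z_2=0$. Then $\mathbb E[Z_2]=\mathrm{Re}\,I_2$ and $|Z_2|\le1/8$, and the expected time is $\mathcal O(1)$.

Let $Z=1/\sqrt{2\pi}+Z_1+Z_2$. Taking real parts in (5) shows that $Z$ has the required mean. Since $3/8<1/\sqrt{2\pi}<5/8$, it always lies in $[0,1]$. □

We now combine the coins into a rejection sampler.

*Proof (Theorem 3).* Recall that we may assume $\sigma\ge10^6$. For an integer $m$ write $z=(m-\beta)/\sigma$. In each round we propose $m$ with probability $e^{-|z|}/G$, where the normalizing constant satisfies $G\le2/(1-e^{-1/\sigma})\le4\sigma$. This distribution consists of two geometric tails, so it can be sampled in constant time, and $\mathbb E|z|=\mathcal O(1)$.

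We will accept $m$ with probability $\frac12\sigma e^{|z|}\Pr[N=m]$. A round then outputs $m$ with probability $\frac{\sigma}{2G}\Pr[N=m]$. The first accepted value is thus distributed as $N$, and the expected number of rounds is $2G/\sigma\le8$.

To implement the test, let $y$ be the point of $[-\sigma^{1/3},\sigma^{1/3}]$ closest to $z$, and let $\lambda=y/\sigma$, so that $|\lambda|\le\rho$. Compute
$$\alpha=\tfrac12\exp\big(y^2/2-yz+|z|+D|\lambda|\big).$$
By (1) and (3), the desired acceptance probability is
$$\alpha\cdot e^{R(\lambda)-D|\lambda|}\cdot\sigma P_\lambda(m). \tag{6}$$

Suppose first that $y=z$. By (4), $\alpha\le\frac12\exp(-z^2/2+1.1|z|)\le\frac12e^{0.605}<1$. We toss a coin of bias $\alpha$ and the coins of Lemmas 3 and 5, independently, and accept if all three show heads. This takes expected time $\mathcal O(1+|z|)$.

Otherwise $|z|>|y|=\sigma^{1/3}$. The exponent in $\alpha$ then decreases with $|z|$, so
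$$\sigma\alpha\le\tfrac\sigma2\exp\big(-\sigma^{2/3}/2+1.1\sigma^{1/3}\big)\le\sigma^{-4}.$$
We first toss a coin of bias $\sigma\alpha$ and reject on tails. On heads we toss the coin of Lemma 3 and sample from $P_\lambda$ by Lemma 1. We accept if that coin shows heads and the sample equals $m$. The acceptance probability is again (6). The work of expected size $\mathcal O(\sigma^4)$ is done with probability at most $\sigma^{-4}$.

So a round takes expected time $\mathcal O(1)$. The rounds are independent and identically distributed, and Wald's identity completes the proof. □

## 3 Count Sampling on Unsorted Probabilities

We turn to Theorem 2. Probabilities above $1/2$ are handled by counting the events that do not occur. With $H=\{j:p_j>1/2\}$,
$$N=|H|+\sum_{j\notin H}X_j-\sum_{j\in H}(1-X_j). \tag{7}$$
The two sums are independent counts, and all their probabilities are at most $1/2$.

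*Proof (Theorem 2, upper bound).* By (7) we may assume, after $\mathcal O(n)$ steps, that all $p_j\le1/2$. Then $\mathbf a=\mathbf b=\mathbf p$ is a bracket with $A=0$. For preprocessing we compute $\beta$ and $\sigma$ and build an alias table for $\mathbf p$. For querying we apply Theorem 3. □

The lower bounds of Theorems 1 and 2 both come from the next lemma. Its proof uses only that the output has the correct mean and a small enough variance.

**Lemma 6.** *Let $B_1,\dots,B_K\subseteq[n]$ be disjoint blocks, and let $\mathbf p^\xi$, $\xi\in\{-1,1\}^K$, be inputs with the following properties, for some $\mu_0$ and $\Delta>0$.*

- *The entries in $B_k$ depend only on $\xi_k$, and entries outside the blocks do not depend on $\xi$.*
- *The count under $\mathbf p^\xi$ has mean $\mu_0+\Delta\sum_k\xi_k$ and variance at most $v$.*

*Suppose that an algorithm is correct on all these inputs, and that on each of them its preprocessing and query read at most $t_p$ and $t$ entries in expectation. Then*
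$$\Delta\,(K-t_p-t)\le\sqrt{vt}.$$

*Proof.* Choose $\xi$ uniformly, and run the preprocessing and one query. We regard a read in $B_k$ as revealing $\xi_k$. Let $U\subseteq[K]$ index the signs not revealed by the preprocessing, and let $W\subseteq U$ index those not revealed by the query either. Write $\xi(T)=\sum_{k\in T}\xi_k$.

The *transcript* of a run consists of its random choices and the signs revealed. Once the random choices are fixed, the run is a decision tree in $\xi$. So the signs in $U$ are independent and uniform given the transcript of the preprocessing. The same holds for the signs in $W$ given the full transcript. Consequently
$$\mathbb E[\xi(U)^2]=\mathbb E|U|,\qquad \mathbb E[\xi(W)^2]=\mathbb E|W|,\qquad \mathbb E[\xi(W)\,\xi(U\setminus W)]=0 .$$
Together these give $\mathbb E[\xi(U\setminus W)^2]=\mathbb E|U\setminus W|\le t$.

Let $Y$ be the output minus $\mu_0+\Delta\xi([K])$. Given $\xi$ and the random choices of the preprocessing, $Y$ has mean $0$ and variance at most $v$, by correctness. Therefore $\mathbb E[Y^2]\le v$ and $\mathbb E[Y\xi(U)]=0$.

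On the other hand, $Y+\Delta\xi(W)$ is determined by the full transcript. Its product with $\xi(W)$ thus has mean $0$, which gives $\mathbb E[Y\xi(W)]=-\Delta\,\mathbb E|W|$. Subtracting and applying the Cauchy–Schwarz inequality yields
$$\Delta\,\mathbb E|W|=\mathbb E[Y\,\xi(U\setminus W)]\le\sqrt{vt}.$$
Finally, $\mathbb E|W|\ge K-t_p-t$. □

*Proof (Theorem 2, lower bound).* Take $K=n$ singleton blocks and $p_j^\xi=\frac v{4n}(3+\xi_j)$. The mean, and hence the variance, is at most $v$, and $\Delta=v/(4n)$. For $t\le v/64$, Lemma 6 gives $n-t_p-t\le4n\sqrt{t/v}\le n/2$. As $t\le n/256$, we get $t_p=\Omega(n)$. With $v=n/4$ and $t_p=0$, it follows that a single-sample algorithm needs expected time greater than $n/256$. □

## 4 Count Sampling on Sorted Probabilities

Here we prove the upper bound of Theorem 1 and deduce Corollary 1. We split the events into $t$ interleaved classes, which share one bracket because the input is sorted. Passing to a class divides $A$ by about $t$, but $\sigma$ only by about $\sqrt t$. A coarser bracket therefore suffices for Theorem 3, and this produces the trade-off.

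### 4.1 Special Case $p_1\le1/2$

As observed in [5], the number $\bar\mu=\sum_jp_{2^{\lfloor\log j\rfloor}}$ can be computed in time $\mathcal O(\log n)$. It satisfies $\mu\le\bar\mu\le2\mu$, because $p_j\le p_{2^{\lfloor\log j\rfloor}}\le p_{\lceil j/2\rceil}$.

**Lemma 7.** *For every integer $t\ge1$,* SortedCountSampling *on inputs with $p_1\le1/2$ has an algorithm with preprocessing time $\mathcal O(\log n+\sqrt{\mu/t}\,\log(n/\mu))$ and expected query time $\mathcal O(t)$.*

*Proof.* Compute $\nu=\bar\mu/t$. If $\nu<10^5$, then $\mu=\mathcal O(t)$, and we count the output of the subset sampler of [5]. So assume $\nu\ge10^5$, and put $\varepsilon=1/(300\sqrt\nu)$. Note that $\varepsilon\nu\ge1$. We set $p_j=0$ for $j>n$.

For preprocessing, compute
$$k_0=0,\qquad k_{l+1}=k_l+\lfloor\varepsilon(\nu+k_l)\rfloor,$$
up to the first $L$ with $k_Lt\ge n$. Since $\nu+k_{l+1}\ge(1+\varepsilon/2)(\nu+k_l)$,
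$$L\le1+\frac{\ln(1+n/\bar\mu)}{\ln(1+\varepsilon/2)}=\mathcal O\big(\sqrt{\mu/t}\,\log(n/\mu)\big).$$
Read the values $x_l=p_{k_lt+1}$ for $0\le l\le L$, where $x_L=0$. Define implicitly
$$a_k=x_{l+1},\qquad b_k=x_l\qquad\text{for }k_l\le k<k_{l+1}.$$
For $c\in[t]$, *class $c$* is the vector $(p_{kt+c})_{0\le k<k_L}$. The classes partition the events, and $\mathbf a,\mathbf b$ is a bracket for each of them.

Both vectors are constant on $L$ intervals. In time $\mathcal O(L)$ we compute $\beta$, $\sigma$ and $A$, and build alias tables for the total weights of the intervals under $\mathbf b$ and $\mathbf b-\mathbf a$. A draw for class $c$ picks an interval from the appropriate table, picks a uniform $k$ in it, and reads $p_{kt+c}$. This takes constant time.

We check the hypothesis of Theorem 3. Summation by parts gives
$$A\le\varepsilon\sum_{l=0}^{L-1}(\nu+k_l)(x_l-x_{l+1})=\varepsilon\Big(\nu x_0+\sum_{l=1}^{L-1}(k_l-k_{l-1})x_l\Big).$$
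Every $p_j$ with $k_{l-1}t<j\le k_lt$ is at least $x_l$, so the last sum is at most $\mu/t\le\nu$. Since $x_0\le1/2$, we obtain $A\le\frac32\varepsilon\nu=\sqrt\nu/200$. Moreover, $\mathbf b$ dominates all $t$ classes, so $\beta\ge\mu/t\ge\nu/2$ and $\sigma^2\ge\nu/4$. Hence $A\le\sigma/100$.

For querying, apply Theorem 3 to each class independently and add the $t$ results. □

### 4.2 General Case

*Proof (Theorem 1, upper bound).* The set $H$ in (7) is a prefix, which we find by binary search. The probabilities $p_j$, $j\notin H$, are sorted, and so are the probabilities $1-p_j$, $j\in H$, when read backwards. We apply Lemma 7 to both sequences, computing their entries only when they are read, and combine the samples by (7).

The means $\mu_1,\mu_2$ of the two sequences satisfy $v\le\mu_1+\mu_2\le2v$. The function $x\mapsto\sqrt x\log(8n/x)$ increases on $(0,n]$. Each of the two preprocessing times is therefore $\mathcal O(\log n+\sqrt{v/t}\,\log(n/v))$. □

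*Proof (Corollary 1).* The same monotonicity gives $\sqrt v\log(n/v)=\mathcal O(\sqrt n)$. So the first claim follows from Theorem 1 with constant $t$, taking $v=n/4$ in the lower bound.

Let $F=v^{1/3}\log^{2/3}(n/v)$, and note that $F=\mathcal O(n^{1/3})$. The estimates $\bar\mu_1,\bar\mu_2$ determine $v$ within a factor $4$ in time $\mathcal O(\log n)$. We can thus choose $t=\Theta(1+F)$, and preprocessing followed by one query takes expected time $\mathcal O(\log n+F)$. If $v\ge\log n$, then $\log n=\mathcal O(F)$, as one sees by separating the cases $v\le\sqrt n$ and $v>\sqrt n$.

Conversely, let $\log n\le v\le n/4$, and let a single-sample algorithm have expected time at most $T$, where $T\ge1$. If $T>v/64$, then $T>F/64$, since $\log(n/v)\le v$. Otherwise Theorem 1 with $t_p=0$ gives $T=\Omega(\sqrt{v/T}\log(n/v))$, that is, $T=\Omega(F)$. For $v=n/4$ this is $\Omega(n^{1/3})$. □

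## 5 Relaxations

We close by examining which of our assumptions matter.

**Approximate Output** Allowing errors does not make a single sample cheaper. On sorted inputs, expected time $\Omega(n^{1/3})$ is needed even to come within total variation distance $1/2$ of $N$.

Take the inputs of the appendix with $v=n/4$ and $g=\lfloor n^{1/3}/100\rfloor$, so that $K=g$ and $\Delta=n/(16g^2)$. Suppose that such an algorithm reads at most $g/20$ entries in expectation, and define $Y$ and $W$ as in Lemma 6. Chebyshev's inequality and the error bound give $\Pr[|Y|\le2\sqrt n]\ge\frac{15}{16}-\frac12=\frac7{16}$.

By Markov's inequality, $|W|\ge g/2$ with probability at least $9/10$. Given the transcript, $Y$ is a constant minus $\Delta\xi(W)$. Its possible values are $2\Delta$ apart, and each has probability at most $|W|^{-1/2}$. Hence
$$\Pr[|Y|\le2\sqrt n]\le\frac1{10}+\Big(1+\frac{32g^2}{\sqrt n}\Big)\sqrt{\frac2g}\le0.15+o(1),$$
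which is a contradiction for large $n$.

**Changing Probabilities** In the unsorted case, a query needs only $|H|$, the means and variances of the two sums in (7), and proportional samples from their probabilities. The five numbers can be updated in constant time when one $p_j$ changes. So any dynamic structure for proportional sampling, such as those in [11, 15], yields one for count sampling. An update costs $\mathcal O(1)$ updates of that structure, and a query costs $\mathcal O(1)$ of its queries in expectation.

**Partially Sorted Input** The upper bound of Theorem 1 extends to inputs made of a constant number of monotone pieces with known endpoints, by adding the counts of the pieces. For subset sampling it is even enough to know sorted upper bounds whose sum is $\mathcal O(1+\mu)$, see [5]. For count sampling this is not enough. The hard inputs of Theorem 2 are all within a factor $2$ of the constant upper bound $v/n$, and they still require linear preprocessing.

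## Appendix

It remains to construct sorted inputs to which Lemma 6 applies. They are staircases in which each step can be raised or lowered independently, always with the same effect on the mean.

*Proof (Theorem 1, lower bound).* Let $g$ be an integer with $1\le g\le v$, and set
$$\Lambda=\Big\lfloor\log\Big(1+\frac n{2v}\Big)\Big\rfloor,\qquad \ell=\Big\lceil\frac vg\Big\rceil,\qquad \eta=\frac v{\Lambda g\ell}.$$
Since $v\le n/4$, we have $\Lambda\ge1$ and $\Lambda=\Omega(\log(n/v))$. Also $v\le g\ell\le2v$, so $\eta\le1$.

We use $K=\Lambda g$ consecutive blocks, indexed in lexicographic order by the pairs $(s,k)$ with $0\le s<\Lambda$ and $0\le k<g$. Block $(s,k)$ has length $\ell2^s$. The total length is $g\ell(2^\Lambda-1)\le n$, and all later entries are $0$. Every entry of block $(s,k)$ equals
$$\eta\,2^{-s}\Big(1-\frac{2k+1-\xi_{s,k}}{4g}\Big).$$
The smaller of the two possible values of a block equals the larger value of the next block, including where $s$ increases. So every $\mathbf p^\xi$ is a sorted vector of probabilities.

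Each block contributes at most $\ell\eta$ to the mean. The mean, and hence the variance, is thus at most $K\ell\eta=v$. The coefficient of $\xi_{s,k}$ in the mean is
$$\Delta=\frac{\ell\eta}{4g}=\frac v{4\Lambda g^2},$$
which is the same for all blocks.

Now choose $g=\lfloor\frac18\sqrt{v/t}\rfloor$. This lies between $1$ and $v$ because $1\le t\le v/64$. Then $K\Delta=v/(4g)\ge2\sqrt{vt}$, and Lemma 6 gives $K-t_p-t\le K/2$. Therefore
$$t_p+t\ge\frac{\Lambda g}2=\Omega\Big(\sqrt{v/t}\,\log(n/v)\Big).$$
□
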